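\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conf}{conf}
\newcommand{\R}{\mathbb{R}}
\setlist[enumerate]{topsep=2pt,itemsep=0pt}

\title{A Short Proof of the Cumulant Rank Condition for\\
Causal Discovery with Unobserved Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear non-Gaussian causal models in which some common causes are
hidden. Schkoda, Robeva and Drton showed that the ranks of two matrices of
stacked cumulants reveal both the causal direction between two variables and
the number of their confounders. They compute these ranks by an induction over
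the cumulant orders that relies on Sard's theorem. We replace this argument by
one substitution, which turns the stacked matrix into a Hankel matrix of power
sums. The rank is then read off from a sum of squares. The proof covers all
orders and all three cases of the theorem at once. Since it applies to every
mixing matrix, it also gives a short correctness proof for their recursive
discovery algorithm, after two of its steps are amended. Examples show that
both steps need amending.
\end{abstract}

\section{Introduction}

Higher-order cumulants can tell cause from effect in a linear model even when
the two have hidden common causes. Let $X=(X_1,\dots,X_p)$ be observed and
$L=(L_1,\dots,L_\ell)$ latent, and suppose that
\begin{equation}\label{eq:sem}
X=\Lambda X+\Gamma L+\epsilon ,
\end{equation}
where the components of $\eta=(\epsilon,L)$ are independent, centered and
non-Gaussian. The matrices $\Lambda=(\lambda_{ij})$ and $\Gamma=(\gamma_{ij})$
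hold the edge weights of a directed acyclic graph $\mathcal G$. The task is to
learn the causal order, the number of latents and the possible causal effects
from the distribution $P^X$.

\citet{SRD}, henceforth SRD, approach this task with a recursive algorithm,
ReLVLiNGAM. Their main theorem, from which the algorithm is derived, gives the
generic rank of a matrix that stacks cumulants of several orders (SRD,
Theorem~3). This paper gives an elementary proof of that theorem.

\subsection{Related Work}

\citet{Shimizu} proved identifiability for $\ell=0$. \citet{Hoyer} and
\citet{Saleh} treated latent variables through overcomplete independent
component analysis, and the latter described all causal effects compatible
with $P^X$.

SRD bound the rank of their matrix from above by splitting off a Vandermonde
factor, and we keep this step. The difficulty is the matching lower bound. For
it, they add one cumulant order at a time and check that the span of the rows
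stays in general position with respect to all coordinate subspaces. Each step
uses a lemma on coordinatewise rescalings of subspaces, which is proved by
splitting into zero patterns and applying Sard's theorem. \citet{Tramontano}
and \citet{CaiHara} build on the results of SRD, and we know of no other proof
of the rank theorem.

Short arguments are known for matrices built from a \emph{single} order.
\citet{Chen} factor a Hankel matrix of cumulants of order $2\ell+3$.
\citet{NathYuan} view the cumulants of one order as moments of a signed measure
on a set of ``slopes'', a term we adopt, and apply Prony's method. Their
estimator for several orders assumes that the stacked system has full column
rank (their Proposition~4.5). These results do not yield the theorem of SRD,
which needs orders only up to $\ell+O(\sqrt{\ell})$. In that range, the rank
has to be accumulated across orders.

Our other ingredients are classical. Certifying a generic rank at one point is
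a standard device, and the quadratic form of power sums is Hermite's
\citep[Chapter~4]{BPR}.

\subsection{Contribution}

We prove Theorem~3 of SRD in full. The proof is Lemma~\ref{lem:slopes} followed
by a count of slopes. Its new step is the substitution \eqref{eq:subst}, which
makes each block of rows continue the sequence of powers where the block above
it stopped. No induction, general position argument or differential topology
is needed. This proof is complete at the end of Section~\ref{sec:rank}.

The remaining sections derive the other two theorems of SRD from the same
lemma: the equations for the effect sizes (their Theorem~4) and the correctness
of the recursion (their Theorem~10). The reduction to marginal two-variable
models is no longer needed. We prove correctness with amended rules for
choosing a source and for aligning the latents, because the rules as printed
can fail; see Appendix~\ref{app}. The amended recursion can also dispense with
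SRD's local condition on the number of latents. A method without that condition
was given earlier by \citet{CaiHara}. None of our proofs invokes a result of
SRD.

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$, let $e_i$ be the $i$th unit vector, and set
$0^0=1$. Node $v\in[p]$ stands for $X_v$, and node $p+j$ for $L_j$. A
\emph{source} is an observed node without observed parents.

\section{Preliminaries}

This section fixes the model and the meaning of genericity.

\subsection{Linear Structural Equation Models}

As in SRD, every latent has no parents and at least two children. Solving
\eqref{eq:sem} gives $X=B\eta$ with the \emph{path matrix}
\[
B=(I-\Lambda)^{-1}\begin{pmatrix}I&\Gamma\end{pmatrix},
\]
whose columns we call $b_1,\dots,b_{p+\ell}$. The entry $b_{vj}$ is the sum,
over all directed paths from $j$ to $v$, of the product of the edge weights
along the path. In particular, $b_{vv}=1$. The model is \emph{faithful} if
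$b_{vj}\neq0$ whenever such a path exists. By rescaling a latent, we may set
the weight of any one of its edges to $1$ without changing $P^X$.

\subsection{Cumulants and Genericity}

Let $\omega^{(k)}_j$ be the $k$th cumulant of $\eta_j$, and let
$C^{(k)}=(c^{(k)}_{i_1\dots i_k})$ be the $k$th cumulant tensor of $X$. Moments
of all orders used are assumed finite. By independence,
$\log E\,e^{\mathrm i t^\top X}=\sum_j\log E\,e^{\mathrm i(t^\top b_j)\eta_j}$
near $t=0$. Differentiating $k$ times at $0$ gives the standard formula
\begin{equation}\label{eq:cum}
c^{(k)}_{i_1\dots i_k}=\sum_{j=1}^{p+\ell}\omega^{(k)}_j\,b_{i_1j}\cdots b_{i_kj}.
\end{equation}

A property holds \emph{generically} if it holds for Lebesgue almost all edge
weights and cumulants $\omega^{(k)}_j$, $k\geq2$. Thus a non-zero polynomial is
generically non-zero, and in particular faithfulness is generic. To show that a
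polynomial is non-zero, we may evaluate it at any real point, whether or not
that point consists of cumulants of actual distributions. By Fubini's theorem,
we may first fix generic edge weights and then take generic cumulants.
Rescaling a latent is a smooth change of coordinates and does not affect
genericity.

\section{Two Observed Variables}

The model $\mathcal M_{2,\ell}$, in which $X_1$ is a source, is given by
\[
X_1=\epsilon_1+\sum_{j=1}^\ell L_j,\qquad
X_2=\lambda_{21}X_1+\epsilon_2+\sum_{j=1}^\ell\gamma_{2j}L_j ,
\]
where $\lambda_{21}$ may be zero. Its path matrix is
\begin{equation}\label{eq:B2}
B=\begin{pmatrix}
1&0&1&\cdots&1\\
\lambda_{21}&1&\lambda_{21}+\gamma_{21}&\cdots&\lambda_{21}+\gamma_{2\ell}
\end{pmatrix}.
\end{equation}

\subsection{The Rank Condition}\label{sec:rank}

The idea is already visible with two orders.

\begin{example}
By \eqref{eq:cum}, each column $(1,\theta)^\top$ of \eqref{eq:B2}, with
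cumulants $\omega^{(3)},\omega^{(4)}$, contributes
\[
\begin{pmatrix}\omega^{(3)}\\ \omega^{(4)}\\ \omega^{(4)}\theta\end{pmatrix}
\begin{pmatrix}1&\theta&\theta^2\end{pmatrix}
\qquad\text{to}\qquad
\begin{pmatrix}
c_{111}&c_{112}&c_{122}\\
c_{1111}&c_{1112}&c_{1122}\\
c_{1112}&c_{1122}&c_{1222}
\end{pmatrix}.
\]
For $\omega^{(3)}=1$ and $\omega^{(4)}=\theta$, the left factor becomes the
transpose of the right one. All contributions are then positive semidefinite,
so they cannot cancel.
\end{example}

In general, fix observed nodes $v\neq w$ and orders $2\leq k_1<k_2$.%
\footnote{For $k_1=1$, the matrix is a single column containing the variance of
$X_v$, and Theorem~\ref{thm:rank} is trivial.}
The matrix $A_{v\to w}=A^{(k_1,\dots,k_2)}_{v\to w}$ of SRD has one block of
rows for each order $k=k_1,\dots,k_2$. Block $k$ consists of the rows $(k,i)$,
$i=0,\dots,k-k_1$, and the columns are indexed by $h=0,\dots,k_1-1$. The
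entries are
\[
(A_{v\to w})_{(k,i),h}
=c^{(k)}_{\underbrace{\scriptstyle v\,\dots\,v}_{k-i-h}\,
          \underbrace{\scriptstyle w\,\dots\,w}_{i+h}} .
\]
Since $i+h\leq k-1$, every entry has at least one index $v$. Let $m$ be the
smaller of the numbers of rows and columns.

\begin{theorem}[SRD, Theorem~3]\label{thm:rank}
In the model $\mathcal M_{2,\ell}$:
\begin{enumerate}[label=\alph*)]
\item $\rank A_{1\to2}\leq\ell+1$, and generically
      $\rank A_{1\to2}=\min(\ell+1,m)$.
\item If $\lambda_{21}\neq0$, then $\rank A_{2\to1}\leq\ell+2$, and generically
      $\rank A_{2\to1}=\min(\ell+2,m)$.
\item If $\lambda_{21}=0$, then $\rank A_{2\to1}\leq\ell+1$, and generically in
      the other parameters $\rank A_{2\to1}=\min(\ell+1,m)$.
\end{enumerate}
\end{theorem}

In all three cases, the rank counts the elements of the set of \emph{slopes}
\[
\Theta_{v\to w}=\{\,b_{wj}/b_{vj}: b_{vj}\neq0\,\}.
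\]

\begin{lemma}\label{lem:slopes}
Fix any real matrix $B$ in \eqref{eq:cum}, and let $r=|\Theta_{v\to w}|$ and
$d=\min(r,m)$. Then $\rank A_{v\to w}\leq r$. For generic cumulants, the upper
left $d\times d$ submatrix of $A_{v\to w}$ is invertible, so the rank is $d$.
\end{lemma}

\begin{proof}
Write $A=A_{v\to w}$ and $\Theta=\Theta_{v\to w}$. For $\theta\in\Theta$, let
$\alpha^{(k)}_\theta$ be the sum of $\omega^{(k)}_jb_{vj}^k$ over all $j$ with
slope $\theta$. Every entry of $A$ has an index $v$, so the terms with
$b_{vj}=0$ drop out of \eqref{eq:cum}, leaving
\begin{equation}\label{eq:A}
A_{(k,i),h}=\sum_{\theta\in\Theta}\alpha^{(k)}_\theta\theta^{i}\cdot\theta^{h}.
\end{equation}
Hence $A$ is a sum of $r$ matrices of rank at most one.

The upper left $d\times d$ minor is a polynomial in the $\omega^{(k)}_j$, so it
suffices to find one point where it is non-zero. The $\alpha^{(k)}_\theta$ are
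non-zero linear forms in disjoint sets of variables and can therefore be given
any values. Let $n_k$ be the number of rows above block $k$, and set
\begin{equation}\label{eq:subst}
\alpha^{(k)}_\theta=\theta^{\,n_k}.
\end{equation}
Counting from $0$, row $(k,i)$ is row number $n=n_k+i$. So \eqref{eq:A} becomes
$A_{n,h}=\sum_\theta\theta^{n+h}$. For every non-zero $x\in\R^d$,
\[
\sum_{n,h=0}^{d-1}x_nA_{n,h}x_h
=\sum_{\theta\in\Theta}\bigl(x_0+x_1\theta+\dots+x_{d-1}\theta^{d-1}\bigr)^2>0,
\]
because a non-zero polynomial of degree less than $r$ cannot have $r$ roots.
The submatrix is thus positive definite at this point, and its determinant is
non-zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
From \eqref{eq:B2},
\[
\Theta_{1\to2}=\{\lambda_{21},\,\lambda_{21}+\gamma_{21},\dots,
\lambda_{21}+\gamma_{2\ell}\},\qquad
\Theta_{2\to1}=\{0\}\cup\{1/\theta:\theta\in\Theta_{1\to2},\ \theta\neq0\}.
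\]
The first set has at most $\ell+1$ elements. The second has at most $\ell+2$,
and at most $\ell+1$ if $\lambda_{21}=0$. In each case, generic edge weights
attain the bound. Now apply Lemma~\ref{lem:slopes}.
\end{proof}

\subsection{Recovering Effect Sizes}

The set $\Theta_{1\to2}$ consists of the possible effects of $X_1$ on $X_2$. As
in Prony's method, its elements are the roots of a determinant. We again allow
any $B$ and write $A=A_{v\to w}$. Suppose that $r=|\Theta_{v\to w}|<k_1$. For a
set $S$ of $r$ rows, define
\[
P_S(t)=\det\begin{pmatrix}1&t&\cdots&t^r\\
A_{S,0}&A_{S,1}&\cdots&A_{S,r}\end{pmatrix},\qquad
\kappa_S=\det\begin{pmatrix}A_{S,0}&\cdots&A_{S,r-1}\end{pmatrix}.
\]

\begin{theorem}[cf.\ SRD, Theorem~4]\label{thm:effects}
We have $P_S(t)=\kappa_S\prod_{\theta\in\Theta_{v\to w}}(\theta-t)$. Moreover:
\begin{enumerate}[label=\alph*)]
\item If $S$ consists of the first $r$ rows, then $\kappa_S\neq0$ for generic
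      cumulants.
\item For $A_{1\to2}$ in $\mathcal M_{2,\ell}$, generically $\kappa_S\neq0$ for
      every $S$.
\item In the submodel $\lambda_{21}=0$, part b) remains true for those $S$ that
      contain a row $(k,0)$. For all other $S$, $\kappa_S=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $t$ is a slope, then by \eqref{eq:A} all $r+1$ rows in $P_S(t)$ lie in the
span of the $r$ vectors $(1,\theta,\dots,\theta^r)$, so $P_S(t)=0$. The
coefficient of $t^r$ is $(-1)^r\kappa_S$, which proves the formula. Part a) is
Lemma~\ref{lem:slopes}.

By \eqref{eq:A}, $\kappa_S$ is a non-zero Vandermonde determinant times
$\det M$, where $M=(\alpha^{(k)}_\theta\theta^i)_{(k,i)\in S,\,\theta}$. In b),
the slopes and the $\alpha^{(k)}_\theta$ are free parameters. Under
\eqref{eq:subst}, $\det M=\det(\theta^n)_{n\in S,\,\theta}$. This is a non-zero
polynomial, since its Leibniz terms are distinct monomials. In c), one slope is
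$0$, and its column in $M$ vanishes outside the rows $(k,0)$. If $S$ contains
such a row, choose the $\alpha^{(k)}_0$ to make this column a unit vector,
expand along it, and argue as in b).
\end{proof}

\section{Arbitrary Number of Variables}

Let $\conf(v,w)$ be the set of nodes other than $v,w$ from which there are
directed paths to $v$ and to $w$ that meet only at their start. Like
ReLVLiNGAM, we take as input a bound $\ell_{\max}$ on all $|\conf(v,w)|$. Write
$A^{(l)}_{v\to w}$ for the matrix with $k_1=l+2$ and with the least $k_2$ that
gives at least $l+2$ rows. From now on,
$A_{v\to w}=A^{(\ell_{\max})}_{v\to w}$, so that $m=k_1=\ell_{\max}+2<k_2$. We
abbreviate $r_{vw}=|\Theta_{v\to w}|$.

\subsection{Finding a Source and its Effects}

For a source $s$, let $J=\{j:b_{sj}\neq0\}$. This set consists of $s$ and its
latent parents. We scale these latents so that $b_{sj}=1$ for all $j\in J$,
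which gives $\Theta_{s\to w}=\{b_{wj}:j\in J\}$. If a latent $j\in J$ is not in
$\conf(s,w)$, then all its paths to $w$ pass through $s$, and $b_{wj}=b_{ws}$.
Therefore,
\begin{equation}\label{eq:bound}
r_{sw}\leq\ell_{\max}+1<m .
\end{equation}

\begin{lemma}[cf.\ SRD, Lemma~7]\label{lem:source}
Generically, an observed node $v$ is a source if and only if
$\rank A_{v\to w}\leq\rank A_{w\to v}$ for all observed $w\neq v$.
\end{lemma}

\begin{proof}
The non-zero elements of $\Theta_{v\to w}$ are the reciprocals of those of
$\Theta_{w\to v}$. By faithfulness, $0\in\Theta_{v\to w}$ if and only if $v$ is
not an ancestor of $w$. So a source $v$ has $r_{vw}\leq r_{wv}$ for all $w$.
Any other $v$ has a source $s$ among its ancestors, and then
$r_{vs}=r_{sv}+1\leq m$ by \eqref{eq:bound}. Lemma~\ref{lem:slopes} turns these
comparisons into comparisons of ranks.
\end{proof}

Once a source $s$ is found, $r_{sw}=\rank A_{s\to w}$ by \eqref{eq:bound}, and
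Theorem~\ref{thm:effects}a) yields $\Theta_{s\to w}$ for each $w\neq s$. It
remains to assemble these numbers into columns of $B$. For $j\in J$, put
\[
\omega_j=\bigl(\omega^{(k_1)}_j,\dots,\omega^{(k_2)}_j\bigr)^\top,\qquad
T_j=b_j\omega_j^\top .
\]
Row $s$ of $T_j$ is $\omega_j^\top$, which is generically non-zero. Hence $T_j$
determines both $\omega_j$ and $b_j$.

For $0\leq i<r_{sw}$, let $Y_{w,i}$ be the matrix with entries
$c^{(k)}_{u\,w\dots w\,s\dots s}$, where $u\in[p]$ indexes the rows,
$k=k_1,\dots,k_2$ indexes the columns, and $u$ is followed by $i$ copies of
$w$. By \eqref{eq:bound}, at least one copy of $s$ remains. So \eqref{eq:cum}
gives
\begin{equation}\label{eq:vandermonde}
Y_{w,i}=\sum_{\theta\in\Theta_{s\to w}}\theta^iZ_{w,\theta},
\qquad\text{where}\quad
Z_{w,\theta}=\sum_{j\in J:\ b_{wj}=\theta}T_j .
\end{equation}
For each $w$, this is an invertible Vandermonde system for the $Z_{w,\theta}$.
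Its row $u=s$ corresponds to the system in Lemma~5 of SRD. The matrix
$Y=Y_{w,0}=\sum_{j\in J}T_j$ does not depend on $w$.

\begin{lemma}\label{lem:align}
Generically, the matrices $T_j$, $j\in J$, are pairwise distinct and are
obtained as follows. List the distinct matrices of rank one among the
$Z_{w,\theta}$. Subtract their sum from $Y$, and append the remainder to the
list if it is non-zero.
\end{lemma}

\begin{proof}
A latent $j\in J$ has a child $w\neq s$. The weight of the edge $j\to w$ is a
summand of $b_{wj}$ and occurs in no other column of $B$. So generically
$b_{wj}\neq b_{wj'}$ for all $j'\neq j$, and $T_j$ is one of the
$Z_{w,\theta}$. It also follows that the $b_j$, $j\in J$, are distinct. As
$b_{sj}=1$, they are pairwise linearly independent.

A sum of two or more of the $T_j$ generically has rank at least two, as one
sees by setting two of its vectors $\omega_j$ to $e_1,e_2$ and the others to
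zero. Hence the list consists of single matrices $T_j$ and misses at most
$T_s$. The remainder is $T_s$ if that matrix is missing, and zero otherwise.
\end{proof}

\subsection{Removing the Source}

With the pairs $(b_j,\omega_j)$ in hand, we pass to a smaller graph as SRD do.

\begin{lemma}[cf.\ SRD, Lemma~8]\label{lem:remove}
On the indices $[p]\setminus\{s\}$, the tensors
\begin{equation}\label{eq:subtract}
C^{(k)}-\sum_{j\in J}\omega^{(k)}_jb_j^{\otimes k}
\end{equation}
are the cumulants of the model in which the nodes in $J$ are deleted and all
other parameters are kept. In that model, every latent has at least two
children, and $\ell_{\max}$ is still a valid bound.
\end{lemma}

\begin{proof}
By \eqref{eq:cum}, these are the cumulants of $X'=\sum_{j\notin J}b_j\eta_j$.
This vector solves \eqref{eq:sem} with $\eta_j$ replaced by $0$ for $j\in J$,
and $X'_s=0$. So its other coordinates solve the equations of the smaller
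graph. The remaining latents lose no children, and deleting nodes creates no
paths.
\end{proof}

Lemma~\ref{lem:align} lets us compute \eqref{eq:subtract} for
$k_1\leq k\leq k_2$, which are the only orders we have used. ReLVLiNGAM also
updates the lower orders. To do so, it solves
\begin{equation}\label{eq:low}
\sum_{j\in J}x_jb_j=\bigl(c^{(k)}_{u\,s\dots s}\bigr)_{u\in[p]} .
\end{equation}
By \eqref{eq:cum}, $x_j=\omega^{(k)}_j$ is a solution for every $k\geq2$. We
say that the \emph{local condition} holds if the latent parents of $s$ can be
assigned distinct children other than $s$.

\begin{lemma}[cf.\ SRD, Lemma~9]\label{lem:local}
Generically, the solution of \eqref{eq:low} is unique if and only if the local
condition holds.
\end{lemma}

\begin{proof}
The invertible matrix $I-\Lambda$ maps $b_s$ to $e_s$ and the other $b_j$,
$j\in J$, to columns of $\Gamma$. So uniqueness means that these columns of
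$\Gamma$ are linearly independent after deleting row $s$. Their non-zero entries
are distinct free parameters. Hence, as in \citet{Edmonds}, a minor using all
of these columns is a non-zero polynomial exactly when one of its Leibniz terms
is non-zero. Such a term is an assignment of distinct children.
\end{proof}

\section{The Recursive Algorithm}

Call a path matrix \emph{compatible} with $P^X$ if it belongs to a faithful
model with $\ell$ latents that has distribution $P^X$. We identify matrices
that differ by relabeling or rescaling latents. Like SRD, we use the following
result of \citet{Saleh} to list the compatible matrices once the columns of $B$
are known.
\begin{quote}
Suppose that the model is faithful and that no two columns of $B$ are
proportional. Then the compatible matrices are exactly those obtained as
follows. For each $v\in[p]$, place in position $v$ a column of $B$ with the
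same support as $b_v$, scaled to have $v$th entry $1$. Assign the unused
columns to the latents.
\end{quote}
The hypotheses hold generically, since $(I-\Lambda)B=(I\ \ \Gamma)$ and each
latent has at least two children. By faithfulness, the support of $b_v$ is the
smallest column support that contains $v$. So the list can be formed from the
columns of $B$ given in any order and with any scaling.

\begin{algo}\label{alg}
The input is $\ell_{\max}$ and $C^{(k_1)},\dots,C^{(k_2)}$. While at least two
observed nodes remain:
\begin{enumerate}
\item Choose a source $s$ by Lemma~\ref{lem:source}.
\item Compute $\Theta_{s\to w}$ for each remaining $w\neq s$ by
      Theorem~\ref{thm:effects}a).
\item Solve \eqref{eq:vandermonde} and find the pairs $(b_j,\omega_j)$,
      $j\in J$, by Lemma~\ref{lem:align}. Record the $b_j$, with zeros at the
      nodes removed earlier.
\item Replace the cumulants by \eqref{eq:subtract} and remove $s$.
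\end{enumerate}
Finally, record $e_v$ for the last node $v$, and return the list of compatible
matrices formed from the recorded columns.
\end{algo}

The \emph{sequential version} of the algorithm follows ReLVLiNGAM in using low
orders first. It keeps all orders $2,\dots,k_2$ and takes the $\omega^{(k)}_j$
in Step~4 from \eqref{eq:low}. It replaces $\rank A_{v\to w}$ by $\ell_{vw}+1$,
where
\[
\ell_{vw}=\min\bigl(\{0\leq l\leq\ell_{\max}:\rank A^{(l)}_{v\to w}\leq l+1\}
\cup\{\ell_{\max}+1\}\bigr),
\]
and it uses $A^{(\ell_{sw})}_{s\to w}$ in Step~2. This is ReLVLiNGAM with exact
tests, with its source selection and alignment replaced by Steps~1 and~3.

\begin{theorem}[cf.\ SRD, Theorem~10]\label{thm:alg}
Suppose that the parameters are generic and the cumulants are exact.
\begin{enumerate}[label=\alph*)]
\item Algorithm~\ref{alg} returns all path matrices compatible with $P^X$.
\item The sequential version does the same if the local condition holds in
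      every iteration. Otherwise, it detects the first violation, because
      \eqref{eq:low} is then underdetermined.
\end{enumerate}
\end{theorem}

\begin{proof}
Only finitely many subgraphs can arise, so we may assume that the parameters
are generic for all of them.

a) By Lemma~\ref{lem:source}, Theorem~\ref{thm:effects} and
Lemma~\ref{lem:align}, the first iteration records exactly the columns $b_j$,
$j\in J$. By Lemma~\ref{lem:remove}, the next iteration faces the same problem
on a smaller graph. The columns $b_j$, $j\notin J$, are the columns for that
graph with a zero inserted at $s$. When one observed node is left, no latent is
left. So by induction, each column of $B$ is recorded once, up to scale.

b) By Lemma~\ref{lem:slopes}, $\rank A^{(l)}_{v\to w}=\min(r_{vw},l+2)$. Hence
$\ell_{vw}+1=\min(r_{vw},m)=\rank A_{v\to w}$, and Steps~1--3 give the same
results as in a). By Lemma~\ref{lem:local}, system \eqref{eq:low} yields the
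true cumulants if the local condition holds and is underdetermined otherwise.
\end{proof}

\section{Discussion}

The generic rank of a stacked cumulant matrix is the number of distinct slopes,
capped by the size of the matrix. Because cumulants of different orders vary
independently, this can be checked at a point where the blocks join into one
Hankel matrix. The edge weights enter only through the number of slopes, which
is why one lemma serves both causal directions and all graphs.

Our results concern exact cumulants. Step~3 uses joint cumulants of three
variables and further rank tests, and we have not studied how it behaves in
finite samples.

\appendix
\section{}\label{app}

This appendix shows why Steps~1 and~3 differ from the description in SRD. The
local condition holds in both examples. Neither example affects
Theorem~\ref{thm:rank}.

\begin{example}[Source selection]
Algorithm~2 of SRD selects a node $v$ minimizing $\sum_{w\neq v}\ell_{vw}$.
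Take the edges $1\to2$, $2\to3$, $2\to4$ and one latent with children $1$ and
$2$, and use the valid bound $\ell_{\max}=2$. Generically,
\[
r_{12}=r_{13}=r_{14}=2,\qquad r_{21}=3,\qquad r_{23}=r_{24}=1 .
\]
Here $\ell_{vw}=r_{vw}-1$, so the sum is $3$ for node $1$ and $2$ for node $2$.
Thus the only source is not selected. Step~1 instead uses the pairwise
comparison from Lemma~7 of SRD.
\end{example}

\begin{example}[Alignment]
SRD align the latents by comparing cumulants computed from the pairs
$(X_s,X_w)$. Take the graph of their Figure~4a, with edges $1\to2$ and $1\to3$,
a latent $L_1$ with children $1,2$, and a latent $L_2$ with children $1,3$. Let
$x,y,z$ be the vectors of cumulants of orders $2,\dots,k_2$ of three
distributions. The table lists columns of $B$ and cumulant vectors for two
models on this graph, which share the distributions of $\epsilon_2$ and
$\epsilon_3$.
\begin{center}
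\begin{tabular}{lcccc}
\toprule
 &\multicolumn{2}{c}{First model}&\multicolumn{2}{c}{Second model}\\
\midrule
$\epsilon_1$&$(1,a,b)$ &$x$  &$(1,a',b)$ &$y$\\
$L_1$       &$(1,a',b)$&$y+z$&$(1,a,b)$  &$x+z$\\
$L_2$       &$(1,a,b')$&$z$  &$(1,a',b')$&$z$\\
\bottomrule
\end{tabular}
\end{center}
In both models, the pair $(X_1,X_2)$ has total cumulant vector $x+z$ at slope
$a$ and $y+z$ at slope $a'$. Likewise, $(X_1,X_3)$ has $x+y+z$ at slope $b$ and
$z$ at slope $b'$. So the cumulants of both pairs agree, yet only the first
path matrix has the column $(1,a,b')^\top$. As $a,a',b,b',x,y,z$ vary, the
parameters of each model fill a set with non-empty interior. Hence no rule
based only on the cumulants of the pairs $(X_s,X_w)$ recovers the columns
generically.
\end{example}

\end{document}
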